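# Six Decibels per Bit: The Asymptotic Price of Deep, Narrow Notches in Run-Length Limited Waveforms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A constrained random demodulator mixes its input with a run-length limited (RLL) bipolar waveform, whose power spectrum decides which frequencies reach the sampler. We determine how much entropy the waveform must give up to attenuate a prescribed narrow set of frequencies. Fix a $(d,k)$ constraint with $d<k$ and maxentropic spectrum $F_0$. Require the spectrum to be at most $\Phi F_0$ on a symmetric measurable set $I$, where $\Phi\le 1/2$. We prove that the least possible loss of entropy rate is $(1+o(1))D$ nats per symbol as $D=\frac12\int_I(\Phi-1-\log\Phi)$ tends to zero. The error is uniform over the shape of $I$ and the depth of the mask. The leading term does not depend on the constraint and equals the loss for a Gaussian waveform. The main tool is an extension of the recent proof of the Komlós conjecture to martingales with feedback. The waveforms are shown to exist; we do not give an efficient encoder.**

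## I. Introduction

The random demodulator acquires a wideband signal by multiplying it with a bipolar modulating waveform, filtering the product, and sampling slowly [1]. Circuits limit how quickly the waveform can switch. Harms, Bajwa and Calderbank therefore proposed the *constrained random demodulator* (CRD), which uses an RLL waveform [2], [3]. Their experiments show that performance improves when the spectrum of the waveform agrees with prior knowledge about the input, and they asked for a predictive way to tailor the system to that knowledge.

Tailoring competes with randomness. The waveform should suppress frequencies known to be unwanted, yet it should stay random enough to give the other tones distinct signatures. The same tension drives the designs in [4]. If randomness is measured by entropy rate, the trade-off becomes a classical problem of Slepian [5] and Justesen [6]: how much entropy can a discrete sequence with a prescribed spectrum have?

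For Gaussian waveforms the answer is a logarithmic integral. Bipolar waveforms are much more rigid. For instance, a finitely valued stationary sequence whose spectrum vanishes on an interval must be periodic [9]. It is thus not evident that an RLL waveform can have a very deep notch at anything near the Gaussian price.

### A. Our Contributions

Our first contribution is the sharp asymptotic price of a notch, for every fixed $(d,k)$ constraint with $d<k$. The notch may occupy any symmetric measurable set and have any depth profile of at least 3 dB. The only other assumption is that its Gaussian price $D$ is small. We show that the least entropy loss is $(1+o(1))D$, by a construction and a matching converse. In this regime, neither the two-level alphabet nor the switching limit costs anything to leading order.

Our second contribution is the tool behind the construction. A notch is produced by feedback, and a bipolar modulator fails when the feedback signal overloads it. Making overloads rare is not enough, because the permitted leakage can be far smaller than the overload probability. We show that overloads can be excluded entirely, at a cost quadratic in a total variation distance. For notch filters this cost is $o(D)$.

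We close this section with the nearest earlier work. Justesen [6] bounded entropy in terms of linear prediction error. For unconstrained bipolar sequences, our converse is essentially his bound. That bound ignores run lengths, so it does not detect a small loss below an RLL capacity. Nulls at rational frequencies are treated in [7], and maxentropic charge-constrained RLL sequences in [8]. Güntürk [10] obtained exponentially deep low-pass notches for unconstrained bipolar sequences, with a smaller exponent. We know of no earlier matching bounds for masks of arbitrary shape and depth.

Our steering argument builds on the proof of the Komlós conjecture by Guo, Fang and Lu [11], and uses the splitting operator of Karingula and Lovett [12]. The use of Fisher information and cosine-squared densities comes from Smirnov and Vershynin [13]. Refinements for signings of fixed vectors appear in [14], [15]. Our martingale tilts are in the spirit of [16], and our selection of sample positions follows the use of the Kadison–Singer theorem [17] in [18]. The logarithmic integral as a limit on noise shaping is classical [19].

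## II. Run-Length Limited Modulating Sequences

Fix $0\le d<k\le\infty$ and put $L=d+1$. A sequence $\varepsilon_n\in\{\pm1\}$ is a *$(d,k)$ sequence* if its runs have lengths between $L$ and $k+1$. The *spectrum* of a stationary sequence is the measure $\rho$ on $\mathbb T=\mathbb R/\mathbb Z$ with $\mathbb E\,\varepsilon_0\varepsilon_j=\int e^{2\pi ij\theta}d\rho$. Logarithms are natural. Unless stated otherwise, $c,C>0$ and $\vartheta<1$ depend only on $(d,k)$, and subscripts indicate further dependence.

The *state* $S_n$ consists of $\varepsilon_n$ and the length of the current run, capped at $L$ if $k=\infty$. The state graph is irreducible and has cycles of lengths $2L$ and $2L+1$, so it is aperiodic. Let $\mu$ be the maxentropic Markov chain on it, with transition matrix $\Pi$, stationary law $\pi$, entropy rate $\mathrm{cap}$, and spectral density $F_0$ [20]. We use the following standard facts.

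- The chain is invariant under a global change of sign, and $\Pi^j(s,s')=\pi(s')(1+O(\vartheta^j))$. Hence $F_0$ is real-analytic.
- All paths of length $n$ with the same endpoints have the same probability, namely $e^{-n\,\mathrm{cap}+O(1)}$.
- A stationary $(d,k)$ sequence with entropy rate $\mathsf H$ and natural filtration $\mathcal F_n$ satisfies
$$\mathrm{cap}-\mathsf H=\mathbb E\,\mathrm{KL}\big(\text{law of }S_n\text{ given }\mathcal F_{n-1}\,\big\|\,\Pi(S_{n-1},\cdot)\big).\tag{1}$$

Write $T_J(f)$ for the Toeplitz matrix with symbol $f$ on an interval $J$, and $T_n(f)$ when $J=[1,n]$. Let $\|\cdot\|_{\rm sum}$ and $\|\cdot\|_{\max}$ be the sum and the maximum of the absolute entries of a matrix.

**Lemma 1.** *We have $c\le F_0\le C$. Moreover, there is $\ell=\ell(d,k)$ with the following property. Condition $\mu$ on the states at times $i<i'$, where $J=(i+\ell,i'-\ell]$ is nonempty. Let $\varepsilon^\perp$ be $\varepsilon_J$ minus its conditional mean given the symbols in $(i,i']\setminus J$. Then its covariance $\Sigma$ satisfies*
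$$\Sigma\succeq c\,\mathrm{Id},\qquad \|\Sigma\,T_J(1/F_0)-\mathrm{Id}\|_{\rm sum}\le C.$$

*Proof.* Call a position *free* if it is the center of the pattern $-\,+^L\,?\,-^L\,+$. Both values are allowed at a free position. For $\ell$ large, mixing shows that each position of $J$ is free with probability at least $c$.

Given $x\in\mathbb R^J$, choose a residue class modulo $L+2$ that carries at least $\|x\|^2/(L+2)$ of its energy. Condition on all symbols except those of $J$ in that class. The free positions in the class then hold independent fair signs, so $x^T\Sigma x\ge c\|x\|^2$. The same argument for the stationary chain gives $F_0\ge c$.

Given the symbols outside $J$, the chain on $J$ has a fixed initial state and a nonnegative weight on its final state. By mixing, its covariance at $(j,j')$ is $O(\vartheta^{|j-j'|})$. This covariance also differs from the stationary one by $O(\vartheta^t)$, where $t$ is the distance from $\{j,j'\}$ to the ends of $J$. Summing the smaller of the two bounds gives $\|\Sigma-T_J(F_0)\|_{\rm sum}\le C$. Finally, the Fourier coefficients of $F_0$ and $1/F_0$ decay exponentially, so $\|T_J(F_0)T_J(1/F_0)-\mathrm{Id}\|_{\rm sum}\le C$. ∎

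## III. The Price of a Notch

A *mask* is a symmetric measurable set $I\subset\mathbb T$ of positive measure, together with an even measurable function $\Phi:I\to(0,1/2]$. A sequence *meets* the mask if $d\rho\le\Phi F_0\,d\theta$ on $I$. Define
$$D=\frac12\int_I(\Phi-1-\log\Phi)\,d\theta.$$
This is the relative entropy rate between two Gaussian processes whose spectra have ratio $\Phi$ on $I$ and $1$ elsewhere. Since $\Phi\le1/2$,
$$|I|+\int_I\log(1/\Phi)\le CD.\tag{2}$$

**Theorem 1** (Price of a notch)**.** *Fix $0\le d<k\le\infty$ and $\alpha\in(0,1)$. There is $D_0=D_0(d,k,\alpha)>0$ such that the following hold for every mask with $D\le D_0$.*

*(a) Some stationary $(d,k)$ sequence meets the mask and has entropy rate at least $\mathrm{cap}-(1+\alpha)D$. Its spectrum has a density, which is at most $(1+\alpha)F_0$ almost everywhere on $\mathbb T$.*

*(b) Every stationary $(d,k)$ sequence that meets the mask has entropy rate at most $\mathrm{cap}-(1-\alpha)D$.*

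Part (a) is proved in Sections IV and V, and part (b) in Section VI. We first give two examples.

The first is a flat notch of $A$ decibels on a set of measure $\beta$. If $A\to\infty$ and $\beta A\to0$, the least loss is
$$(1+o(1))\,\frac{\beta A}{20\log_{10}2}\approx\frac{\beta A}{6.02}\quad\text{bits per symbol}.$$
The number and locations of the notched bands do not matter.

The second is a null of order $K$ at zero frequency, with $\Phi=\frac12|\theta/\theta_0|^{2K}$ for $|\theta|\le\theta_0$. Here
$$D=\theta_0\Big(2K+\log2-1+\frac1{4K+2}\Big).$$
The theorem gives the sharp loss even when $K$ grows, provided $K\theta_0\to0$.

In a CRD with filter response $\hat g$, a unit tone at frequency $\theta_0$ has mean output power $\int|\hat g(\theta+\theta_0)|^2d\rho$. Part (a) reduces the contribution of $I$ to this power by the factor $\Phi$. Filter sidelobes outside $I$ still contribute. The spectrum as a whole stays within $2\alpha$ of $F_0$ in $L^1$, because both have mass one.

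**Corollary 1.** *Let $d<k$, and let $\Psi:\mathbb T\to[0,1]$ be even and measurable. Consider the stationary $(d,k)$ sequences with $d\rho\le A\Psi\,d\theta$ for some finite $A$. The supremum of their entropy rates is $\mathrm{cap}$ if $\int\log\Psi>-\infty$. Otherwise none of them has positive entropy.*

*Proof.* Apply (a) with $I=\{A\Psi\le1/2\}$ and $\Phi=A\Psi$, or use $\mu$ if $I$ is null. Dominated convergence gives $D\to0$ as $A\to\infty$. Off $I$, the density is at most $2F_0\le4AF_0\Psi$. If the integral diverges, the Szegő–Kolmogorov theorem makes each symbol a function of the past. ∎

## IV. Steering a Martingale into a Convex Set

Let $P$ be a probability density on $\mathbb R^n$, or on $\mathbb R^n$ times a finite set of labels. Write $\tau_P(y)$ for the total variation distance between $P$ and its translate by $y\in\mathbb R^n$.

**Theorem 2** (Steering)**.** *For every $q\ge2$ and $c_0>0$ there are $a,\tau_0,C>0$, depending only on $q$ and $c_0$, with the following property. Let $P$ be a mean-zero density supported in a compact convex set $K\subset\mathbb R^n$. For $t=1,\dots,T$, fix vectors $y_{t,1},\dots,y_{t,q_t}$, where $2\le q_t\le q$ and*
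$$\tau_t:=\max_{i,j}\tau_P\big(a(y_{t,i}-y_{t,j})\big)\le\tau_0.$$
*Let $p_t$ be a law on $\{1,\dots,q_t\}$ with entries at least $c_0$, which may depend on the earlier outcomes $\omega_1,\dots,\omega_{t-1}$. Then there are laws $p_t'$, also depending on the earlier outcomes, such that drawing each $\omega_t$ from $p'_t$ gives*
$$\sum_t\Big(y_{t,\omega_t}-\sum_ip_t(i)y_{t,i}\Big)\in K\ \text{ a.s.},\qquad\sum_t\mathbb E\|p'_t-p_t\|^2\le C\sum_t\tau_t^2.$$

The splitting operator of [12] appends a bit $b$ to the label. Suppressing the old label, it is
$$P^w(x,0)=\tfrac12\max\{P(x+w),P(x-w)\},\qquad P^w(x,1)=\tfrac12\min\{P(x+w),P(x-w)\}.$$
It preserves the mean of $x$ and the law of the old label. It does not increase any $\tau_P(y)$, because sorting two numbers is an $\ell_1$ contraction. Also $P^w(b=1)=(1-\tau_P(2w))/2$. The next lemma tracks relative entropy when a split is undone.

Let $P$ have compact support. Let $Q$ be a density with $\mathrm{KL}(Q\|P^w)<\infty$ and with the same joint law of label and bit as $P^w$. Call a pair $(u,g)$ *attainable* if some density $Q'$ has the label law of $P$ and satisfies
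$$\mathrm{mean}(Q')=\mathrm{mean}(Q)+uw,\qquad \mathrm{KL}(Q'\|P)\le \mathrm{KL}(Q\|P^w)+g.$$
The attainable pairs form a convex set.

**Lemma 2.** *Let $\tau_P(2w)\le\tau\le u_*:=1/500$. There are $\varphi\in[-1,1]$ and $\Delta\ge\varphi^2/2$ such that:*

*(A) $(\varphi,-\Delta)$ is attainable.*

*(B) If $\Delta\le1/100$, there is $\kappa\in\mathbb R$ such that $(\varphi+t,\,-\Delta/2+\kappa t+\tau^2)$ is attainable for all $|t|\le2u_*$.*

*(C) For one sign $\varsigma$, the pair $(\varsigma u,\tau^2)$ is attainable for all $u\in[\tau,u_*]$.*

*Proof.* If $w=0$, discard the bit and take $\varphi=\Delta=\kappa=0$. Assume $w\ne0$. Let $\mathrm{kl}(m\|s)$ be the divergence between random signs with means $m$ and $s$. It is at least $(m-s)^2/2$.

Let $\bar Q$ and $\bar P$ be $Q$ and $P^w$ with the bit summed out. Put
$$s(x)=\frac{P(x+w)-P(x-w)}{2\bar P(x)},\qquad\beta(x)=Q(b=0\mid x)-Q(b=1\mid x).$$
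With expectations under $\bar Q$, we have $\mathbb E\beta\le\tau$. The chain rule gives
$$\mathrm{KL}(Q\|P^w)=\mathrm{KL}(\bar Q\|\bar P)+R,\qquad R:=\mathbb E\,\mathrm{kl}(\beta\,\|\,|s|).$$

Now move $x$ to $z=x+\sigma w$, where the sign $\sigma$ has conditional mean $m(x)$. Let $r(z)=\mathbb E[\sigma\mid z]$. If we started from $\bar P$ and used $m=s$, then $z$ would have law $P$ and $\sigma$ would be an independent fair sign. A second use of the chain rule therefore shows that
$$\big(\mathbb Em,\ \ \mathbb E\,\mathrm{kl}(m\|s)-R-\mathbb E\,\mathrm{kl}(r\|0)\big)\ \text{ is attainable.}\tag{3}$$

*(A)* Take $m=s$, $\varphi=\mathbb Es=\mathbb Er$, and $\Delta=R+\mathbb E\,\mathrm{kl}(r\|0)$. Call the resulting density $Q^\circ$.

*(B)* Computing the joint density of $(z,\sigma)$ in two ways gives
$$Q^\circ(z)(1\pm r(z))=\bar Q(z\mp w)(1\pm s(z\mp w)).$$
Thus both $Q^\circ(\cdot\pm w)$ are within $\mathbb E|r|+\mathbb E|s|$ of $\bar Q$ in $L^1$. Since $\mathbb E|s|\le\tau+\sqrt{2R}$,
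$$\tau_{Q^\circ}(2w)\le\chi:=\tau+2\sqrt\Delta\le1/4.$$

On each line parallel to $w$, with the label fixed, let $\zeta$ be the signed distance from the conditional median of $Q^\circ$, in units of $w$. Each strip $\{2j<\zeta\le2j+2\}$ has mass at most $\chi$, since it is the difference of two sets that are translates by $2w$. So $|\zeta|>2\lfloor1/(4\chi)\rfloor$ with probability at least $1/2$, and $\mathbb E|\zeta|\ge1/(8\chi)$.

Multiply $Q^\circ$ by $1+\lambda\,\mathrm{sign}\,\zeta$, where $\lambda=t/\mathbb E|\zeta|$. This preserves the mass of every line and moves the mean by $tw$. The relative entropy changes by a term linear in $t$, plus
$$\mathrm{kl}(\lambda\|0)\le\lambda^2\le64t^2(2\tau^2+8\Delta)\le\tau^2+\Delta/2.$$

*(C)* By symmetry assume $\varphi\ge0$. We make two observations.

First, $(u,0)$ is attainable for $\tau\le u\le\varphi$. Indeed, $m=\min(s,\beta)$ satisfies $\mathbb Em\le\tau$ and $\mathrm{kl}(m\|s)\le\mathrm{kl}(\beta\,\|\,|s|)$. Apply (3), (A) and convexity.

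Second, for one sign $\varsigma'$, the pair $(\varphi+\varsigma't,\tau^2)$ is attainable for $0\le t\le2u_*$. If $\Delta\le1/100$, this follows from (B). Otherwise, send each point with $b=0$ to whichever of $x\pm w$ has larger $P$. Send the points with $b=1$ either all to $x+w$ or all to $x-w$. The two resulting displacements differ by at least $1-\tau$, so one of them, $u_1$, satisfies $|u_1-\varphi|\ge0.4$. At each $x$, the less likely destination receives conditional mass at most $Q(b=1\mid x)$. Comparing cross-entropies gives $\mathrm{kl}(m\|s)\le\mathrm{kl}(\beta\,\|\,|s|)+\log2$, so $(u_1,\log2)$ is attainable. Mixing this pair, with weight at most $1/100$, into (A) proves the observation.

If $\varphi\ge u_*$ or $\varsigma'=+1$, the two observations cover $[\tau,u_*]$. Otherwise the second covers $[-u_*,0]$. ∎

*Proof of Theorem 2.* Take $a=4q^2/u_*$ and $\tau_0\le u_*$ small. Let $E_t$ be the edge set of the complete graph on $\{1,\dots,q_t\}$. Orient each edge $e$ from $e^-$ to $e^+$, and put $w_e=\frac a2(y_{t,e^+}-y_{t,e^-})$.

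Set $P_T=P$. Obtain $P_{t-1}$ from $P_t$ by appending a uniform label $e\in E_t$ and splitting along $w_e$. Shift distances never increase in this process.

We construct densities $Q_t$, starting from $Q_0=P_0$. Each will have the label law of $P_t$, finite $V_t=\mathrm{KL}(Q_t\|P_t)$, and mean equal to the $t$th partial sum in the theorem. Since $Q_T\ll P$, the final sum then lies in $K$.

At step $t$, apply Lemma 2 to $Q_{t-1}$ conditioned on each $e$. Let $\bar\Delta_t$ be the average of the numbers $\Delta_e$. Given attainable pairs $(u_e,g_e)$, let $Q_t$ be the average of the corresponding densities. By convexity, $V_t-V_{t-1}$ is at most the average of the $g_e$.

Put $a_t=a/(2|E_t|)\ge4/u_*$, and regard $(a_tu_e)$ as a flow. Let $\partial$ denote net inflow at the vertices. The mean of $Q_t$ is correct if
$$\partial(a_tu)=\mathbf 1_{\omega_t}-p_t.\tag{4}$$
Fix a small constant $\Delta_0$.

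*Case 1: $\bar\Delta_t\le\Delta_0$.* Set $p'_t=p_t+\partial(a_t\varphi)$, so that $\|p'_t-p_t\|^2\le C\bar\Delta_t$. For small $\Delta_0$, this is a probability vector and every $\Delta_e\le1/100$. Draw $\omega_t$ from it, put $z=\mathbf 1_{\omega_t}-p'_t$, and take
$$u_e=\varphi_e+\frac{z_{e^+}-z_{e^-}}{q_ta_t}.$$
Then (4) holds. The increments $u_e-\varphi_e$ have conditional mean zero and size at most $u_*$. By (B), the conditional mean of $V_t-V_{t-1}$ is at most $-\bar\Delta_t/2+\tau_t^2$.

*Case 2: $\bar\Delta_t>\Delta_0$.* Reorient the edges so that each sign in (C) is positive. The resulting tournament has a directed Hamiltonian path $i_1\to\dots\to i_{q_t}$. Choose $\omega_t=i_{q_t}$ deterministically, and take
$$u_e=\tau_0\varphi_e+(1-\tau_0)u'_e.$$
Off the path set $u'_e=\tau_t$. On the path let (4) determine $u_e'$.

The net flow out of $\{i_1,\dots,i_j\}$ must equal $p_t(i_1)+\dots+p_t(i_j)\in[c_0,1]$. Only one path edge crosses this cut, and all other contributions are $O(aq^2\tau_0)$. For small $\tau_0$, we get $a_t(1-\tau_0)u'_e\in[c_0/2,2]$ on the path, and hence $u'_e\in[\tau_t,u_*]$. By (A) and (C),
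$$V_t-V_{t-1}\le-\tau_0\bar\Delta_t+\tau_t^2.$$
Also $\|p'_t-p_t\|^2\le2\le2\bar\Delta_t/\Delta_0$.

Since $V_0=0\le V_T$, summing the two cases gives $\tau_0\sum\mathbb E\bar\Delta_t\le\sum\tau_t^2$. ∎

## V. Knowledge-Enhanced Waveforms

We prove Theorem 1(a) with $C\alpha$ in place of $\alpha$ in the entropy bound, which suffices. Given $\alpha$, we choose a large even integer $N$, then a small $\gamma>0$, and then let $D\to0$. The notation $o(1)$ refers to this last limit. It is uniform in the mask and in the weight $\psi$ introduced below. The sequence length $n$ tends to infinity with everything else fixed, and terms sublinear in $n$ are omitted.

### A. The Feedback Filter

Let $\Phi_1=\Phi/(1+\alpha)$ on $I$ and $\Phi_1=1$ elsewhere. It suffices to treat one even continuous weight $\psi\ge0$ with $\int\psi\Phi_1F_0=1$, and to find a stationary $(d,k)$ law with
$$\mathsf H\ge\mathrm{cap}-(1+C\alpha)D,\qquad\int\psi\,d\rho\le1+\alpha.\tag{5}$$
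Indeed, entropy rate is affine and upper semicontinuous, so the laws satisfying the first inequality form a compact convex set. The minimax theorem then gives one law that works for all $\psi$. For that law, $d\rho\le(1+\alpha)\Phi_1F_0\,d\theta$, as required.

Put $M=1/(\alpha D)$ and $\Phi_2=\min(\Phi_1,M/\psi)$. Then
$$\int\log(\Phi_1/\Phi_2)\le\int\psi\Phi_1/M\le C\alpha D.$$
Let $\Phi_3$ be a Fejér mean of $\Phi_2$ of high order. It is a positive trigonometric polynomial bounded by one. By (2) and Jensen's inequality,
$$S:=\int\log(1/\Phi_3)\le CD,\qquad\int(\Phi_3-1-\log\Phi_3)\le(2+C\alpha)D.$$
We may also assume $\int\psi\Phi_3F_0\le1+D$. Since $\Phi_2$ lies below the continuous function $\min(1,M/\psi)$, we may assume $\psi\Phi_3\le2M$ as well.

The Fejér–Riesz theorem gives a real polynomial $H_0$, zero-free in the closed unit disc, with $H_0(0)=1$ and $|H_0|^2=e^S\Phi_3$ on the circle. Then
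$$\int|H_0-1|^2=e^S\int\Phi_3-1\le(2+C\alpha)D+O(D^2).$$
The real part of $\log H_0$ has $L^1$ norm at most $S$. Hence the Taylor coefficients of $\log H_0$ are $O(D)$. Kolmogorov's weak-type inequality for conjugate functions also gives
$$|\{|H_0-1|>t\}|\le CD/t\qquad(0<t\le1).$$

Multiply $H_0$ by the degree-$3N$ Taylor polynomial of $1/H_0$, which is $1+O_N(D)$ on the circle. The product is $H=1+h$, where $h$ has no terms of degree at most $3N$. With $\delta^2=(2+C\alpha)D$ for a suitable $C$, we obtain
$$\int|h|^2\le\delta^2,\qquad|h|\le3,\qquad\int\min(|h|^2,\delta)\le CD\sqrt\delta+O_N(D^2)=o(\delta^2),\tag{6}$$
$$\psi|H|^2\le3M,\qquad\int\psi|H|^2F_0\le1+o(1).\tag{7}$$
We also write $h$ for the associated $n\times n$ lower triangular Toeplitz matrix.

### B. Choosing the Segments

We generate the sequence in segments. Symbols near a junction may be fixed by the constraint, so they cannot carry feedback. We place the junctions where this loss has small operator norm.

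We use [17, Theorem 1.4] in the following form, obtained by scaling and adding small deterministic vectors. *If independent, finitely supported random vectors satisfy $\sum\mathbb E\,g_mg_m^T\preceq\lambda^2\mathrm{Id}$ and $\|g_m\|\le\delta$, then $\|\sum g_mg_m^T\|\le(\lambda+\delta)^2$ with positive probability.*

Let $2N$ divide $n$, and put junctions at $0$ and $n$. Choose each intermediate junction $i_m$ independently and uniformly in $(2Nm-N/2,\,2Nm+N/2]$. Let $g_m$ be row $i_m$ of the doubly infinite convolution matrix of $h$. The quoted theorem applies with $\lambda=3/\sqrt N$. Fix a choice that satisfies its conclusion.

The segments $(i_{m-1},i_m]$ have lengths between $N$ and $3N$. Their interiors are $J_m=(i_{m-1}+\ell,i_m-\ell]$. Let $G$ be the coordinate projection onto the remaining positions. These lie in $2\ell$ translates of the set of junctions, so
$$\|Gh\|\le\sqrt{2\ell}\,(3/\sqrt N+3\delta)\le C/\sqrt N\le1/2.$$
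Define
$$A=h(\mathrm{Id}+Gh)^{-1}=(\mathrm{Id}-AG)h.$$
Then $\|A\|\le6$, and the rows and columns of $A$ have norm at most $7\delta$. Also $A_{ij}=0$ unless $i-j>3N$. In the Frobenius norm,
$$\|A-h\|_F^2+\|GA\|_F^2\le C\delta^2n/N.\tag{8}$$

### C. A Density Adapted to the Feedback

A product density on a cube would make the cost in Theorem 2 of order $\delta^2n$. That is the order of the main term, so we need a better density.

**Lemma 3.** *There are a symmetric density $P$ on $[-\gamma/2,\gamma/2]^n$ and a matrix $B\succeq0$ such that*
$$\tau_P(Ay)^2\le y^TBy\ \text{ for all }y,\qquad B_{jj}\le C_\gamma\delta^2,\qquad\operatorname{tr}B=o(\delta^2)n.$$

*Proof.* Let $f$ be the even function that equals $1$ on $[0,\gamma/8]$, equals $\cos^2(4\pi(t-\gamma/8)/\gamma)$ on $[\gamma/8,\gamma/4]$, and vanishes beyond. The function $U=-\log f$ is convex. Its second derivative is nondecreasing in $|t|$, and $U''f\le C_\gamma$.

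Take independent vectors $X$ and $Y$ with densities proportional to
$$e^{-\delta\|x\|^2/2}\prod_if((Ax)_i)\qquad\text{and}\qquad\prod_if(y_i).$$
Let $P$ be the density of $AX+Y$.

Both displayed densities, written as $e^{-V}$, vanish to second order at the boundary of their supports. Integration by parts therefore gives $\mathbb E(\partial_xV)^2=\mathbb E\,\partial_x^2V$. By Cauchy–Schwarz, the squared shift distance in direction $x$ is at most a quarter of this quantity. In particular, $\tau_Y(x)^2\le C_\gamma\|x\|^2$.

By Prékopa's theorem, the density of $(AX)_i$ is a product of three factors: $f$, a centered Gaussian density of variance at most $49\delta$, and an even log-concave function. (Zero rows of $A$ can be ignored.) The third factor is nonincreasing in $|t|$, so removing it can only increase the expectation of $U''$. Since $U''$ vanishes on $[-\gamma/8,\gamma/8]$, we get $\mathbb EU''((AX)_i)=o(1)$. Thus
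$$\tau_X(x)^2\le\delta\|x\|^2+o(1)\|Ax\|^2.$$

Split $y$ according to whether the eigenvalues of $A^TA$ exceed $\delta$. Absorb the first part by shifting $X$, and the image of the second part by shifting $Y$. This proves the first two claims with
$$B=C_\gamma\min(A^TA,\delta)+o(1)A^TA.$$
The singular values of $A$ are at most twice those of $h$, and $h$ differs from a circulant matrix by bounded rank. Hence $\operatorname{tr}\min(A^TA,\delta)\le4n\int\min(|h|^2,\delta)$. Now apply (6). ∎

### D. Generating the Sequence

We sample in three rounds. At each step of the last two rounds, $p^0$ is the conditional law under $\mu$, and $p$ is a nominal law. The law actually used is the law $p'$ supplied by Theorem 2.

*Round 0.* Draw the run-length components of all junction states from $\mu$.

*Round 1.* Draw the junction signs $\sigma_m$. Given Round 0, sign symmetry makes the products $\sigma_{m-1}\sigma_m$ independent under $\mu$. Their means $r_m$ satisfy $|r_m|\le1/2$ for large $N$. Set $r_0=0$.

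The conditional mean of a segment is an odd function of its two end signs, and is therefore linear in them. Consequently
$$\mathbb E_\mu[\varepsilon\mid\text{junction states}]=\sum_m\sigma_m\phi_m=\sum_m(\sigma_m-r_m\sigma_{m-1})\phi'_m,$$
where $\phi'_m=\sum_{j\ge m}r_{m+1}\cdots r_j\,\phi_j$. Each $\phi_m$ is supported on two segments and has entries at most one in absolute value. Step $m$ has the two outcome vectors $\pm\phi_m'$, and we take $p=p^0$.

*Round 2.* Fill the segments in order. The outcome vectors $\omega$ are the admissible fillings, padded with zeros, and $p^0$ is uniform on them.

Let $e$ be the sum, over all steps of Rounds 1 and 2, of the outcome vector minus its mean under $p$. Put $u=Ae$. The delay in $A$ ensures that $u$ is known on a segment before that segment is filled. Let $\bar u$ be $u$ clipped to $[-\gamma,\gamma]$. With $\Sigma_m$ and $\omega^\perp$ as in Lemma 1, define
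$$p(\omega)=p^0(\omega)\big(1+\langle\Sigma_m^{-1}\bar u_{J_m},\omega^\perp\rangle\big).$$
Here $p/p^0=1+O_N(\gamma)$. This tilt shifts the mean by exactly $\bar u$ on $J_m$, and by zero elsewhere. Hence
$$\varepsilon=e+(\mathrm{Id}-G)\bar u.$$

Apply Theorem 2 separately in Rounds 1 and 2, conditionally on the earlier rounds. Use the density of Lemma 3 and the images of the outcome vectors under $A$. The parameters $q$ and $c_0$ depend only on $N$.

Each outcome vector has $\ell_1$ norm $O_N(1)$. At each coordinate, the absolute entries of all outcome vectors also sum to $O_N(1)$. Lemma 3 and Cauchy–Schwarz thus give $\max\tau_t=o(1)$ and $\sum\tau_t^2\le C_N\operatorname{tr}B$. We conclude that
$$\|u\|_\infty\le\gamma\ \text{ a.s.},\qquad\sum_t\mathbb E\|p'_t-p_t\|^2=o(\delta^2)n.\tag{9}$$
No clipping occurs. Put $v=e-Gu=(\mathrm{Id}+Gh)^{-1}e$. Then $hv=u$, and we have the exact identity
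$$\varepsilon=(\mathrm{Id}+h)v,\qquad\|v\|_\infty\le1+\gamma.\tag{10}$$

### E. Entropy and Spectrum

Let $e^\circ$ be the sum of the outcome vectors centered under their actual laws $p'$. It is a sum of martingale differences. By (9), $\mathbb E\|e-e^\circ\|^2=o(\delta^2)n$.

Under $\mu$, the corresponding sum is $\varepsilon$, which has covariance $T_n(F_0)$. We compare the two covariances step by step. Replacing $p^0$ by $p'$ changes a conditional covariance by $O_N(\gamma+\|p'-p\|)$ in $\|\cdot\|_{\rm sum}$. The covariance of a segment under $p^0$ depends on the end signs only through their product, and the law of that product changes by $O(\|p'-p\|)$ in Round 1. So for every deterministic matrix $W$,
$$\big|\mathbb E\,e^{\circ T}We^\circ-\operatorname{tr}(WT_n(F_0))\big|\le(C_N\gamma+o(1))\,n\,\|W\|_{\max}.\tag{11}$$

Let $\eta$ denote any quantity bounded by $C/\sqrt N+C_N\gamma+o(1)$. Our order of choices makes $\eta$ as small as we wish. From (8) and (11),
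$$\mathbb E\|u-he^\circ\|^2+\mathbb E\|v-e^\circ\|^2\le\eta\delta^2n.\tag{12}$$

*Spectrum.* By (7), the matrix $W=T_n(\psi|H|^2)$ has norm at most $3M$ and entries at most $C$. Also $\operatorname{tr}(WT_n(F_0))\le(1+o(1))n$. Using (11), (12) and $M\delta^2\le C/\alpha$,
$$\big(\mathbb E\,v^TWv/n\big)^{1/2}\le\sqrt{1+\eta}+\sqrt{C\eta/\alpha}\le\sqrt{1+\alpha}.$$
By (10), the zero-padded sequence $\varepsilon$ differs from the full convolution $H*v$ only in a bounded number of bounded entries. Hence
$$\mathbb E\,\varepsilon^TT_n(\psi)\varepsilon\le(1+\alpha)n.\tag{13}$$

*Entropy.* For small $\gamma$, each step satisfies
$$\mathrm{KL}(p'\|p^0)\le\tfrac{1+\alpha}2\,\mathbb E_{p^0}(p/p^0-1)^2+C_{N,\alpha}\|p'-p\|^2.\tag{14}$$
To see this, put $x=p'/p^0-1$ and consider $(1+x)\log(1+x)-x$. Where $|x|$ is below a small threshold depending on $\alpha$, use its Taylor expansion. Elsewhere it is at most $x^2$, and $|x|\le2|p'-p|/p^0$.

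The expectation in (14) is zero in Round 1. In Round 2 it equals $u_{J_m}^T\Sigma_m^{-1}u_{J_m}$. Put $R_m=\Sigma_mT_{J_m}(1/F_0)-\mathrm{Id}$, so that $\Sigma_m^{-1}=T_{J_m}(1/F_0)-\Sigma_m^{-1}R_m$. Lemma 1 gives
$$x^T\Sigma_m^{-1}x\le x^TT_{J_m}(1/F_0)x+\frac{\|x\|^2}{\sqrt N}+C\sqrt N\sum\|R_mx\|^2.\tag{15}$$
The last sum runs over all pairs of end states, which makes the right side a deterministic quadratic form.

Suppose $x$ has covariance $T_{J_m}(|h|^2F_0)$, whose entries are $O(\delta^2)$. The first term of (15) then has mean $|J_m|\int|h|^2+O(\delta^2)$, because the Fourier coefficients of $1/F_0$ decay exponentially. Here $F_0$ cancels, which is why the price does not depend on the constraint. By Lemma 1, the other two terms have mean $O(\sqrt N\delta^2)$.

We transfer this calculation to $he^\circ$ by (11), since the relevant matrix $W$ has entries $O_N(\delta^2)$. We then pass to $u$ using (12) and $\|\Sigma_m^{-1}\|\le C$. The result is
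$$\sum_m\mathbb E\,u_{J_m}^T\Sigma_m^{-1}u_{J_m}\le(1+\alpha)\delta^2n.$$
By the chain rule, (9) and (14), the generated path has relative entropy at most $(1+C\alpha)Dn$ with respect to $\mu$. Its entropy is therefore at least $n(\mathrm{cap}-(1+C\alpha)D)$.

Finally, place the origin uniformly in $[1,n]$ and take a weak subsequential limit as $n\to\infty$. The limit is a stationary $(d,k)$ law. Its spectrum is the weak limit of the expected periodograms, so (13) passes to the limit. Subadditivity and concavity of block entropy show that the entropy bound passes to the limit too. This proves (5), and with it Theorem 1(a). ∎

## VI. No Waveform Pays Less

We now prove Theorem 1(b). Consider a stationary sequence that meets the mask, and put $\Lambda=\mathrm{cap}-\mathsf H$. We may assume $\Lambda\le D$. We first show that the notch forces correlation with distant innovations, and then bound the entropy cost of that correlation.

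### A. Innovations

Define the vectors
$$X_n=\mathbf 1_{S_n}-\Pi(S_{n-1},\cdot),\qquad b_n=\mathbb E[X_n\mid\mathcal F_{n-1}].$$
By (1) and Pinsker's inequality, $\mathbb E\|b_n\|^2\le C\Lambda$. The entries of $b_n$ sum to zero. Iterating $\mathbf 1_{S_n}=X_n+\mathbf 1_{S_{n-1}}\Pi$ therefore gives
$$\big\|\mathbb E[\mathbf 1_{S_{n-1}}\mid\mathcal F_{n-m-1}]-\pi\big\|_{L^2}\le C(\sqrt\Lambda+\vartheta^m).\tag{16}$$

Let $\Gamma(s)$ be the covariance of $X_n$ under $\mu$ given $S_{n-1}=s$. On the span of the possible values of $X_n$, choose coordinates in which $\sum_s\pi(s)\Gamma(s)=\mathrm{Id}$, and regard $X_n$ as a column vector. The same iteration gives
$$\varepsilon_n=\sum_{j\ge0}c_jX_{n-j},$$
with fixed row vectors $c_j=O(\vartheta^j)$. Put $\mathsf c(z)=\sum c_jz^j$. Under $\mu$ the sequence $X_n$ is white, so $\|\mathsf c\|^2=F_0$ on the unit circle.

By (16), the covariance of $X_n-b_n$ is $\mathrm{Id}+O(\sqrt\Lambda)$. Multiplying by its inverse square root gives bounded martingale differences $\xi_n$ with identity covariance. Write the orthogonal projection of $X_n$ onto their closed linear span as $\sum_{j\ge0}B_j\xi_{n-j}$. Then
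$$B_0=\mathrm{Id}+O(\sqrt\Lambda),\qquad\sum_{j\ge1}\|B_j\|_F^2\le\mathbb E\|b_n\|^2\le C\Lambda.$$
Put $B(z)=\sum B_jz^j$. The projection of $\varepsilon$ has spectral density $\|\mathsf cB\|^2$, and it is orthogonal to the remainder at all lags. Therefore
$$\|\mathsf cB\|^2\le\Phi F_0\quad\text{a.e. on }I.\tag{17}$$

### B. A Notch Forces Distant Correlation

Let $m=\lceil D^{-1/2}\rceil$. Split $B=B^{\le}+B^{>}$ at degree $m$, and set $\kappa^2=\sum_{j>m}\|B_j\|_F^2$. We claim that
$$\kappa^2\ge(2-o(1))D.\tag{18}$$

Put $\mathsf c^\sharp(z)=\mathsf c(1/z)^T$. Since $F_0\ge c$, the function $\mathsf c\,\mathsf c^\sharp$ is analytic and zero-free on a fixed annulus $r_1\le|z|\le1$. On this annulus, $B^\le=\mathrm{Id}+O(\sqrt{m\Lambda})=\mathrm{Id}+o(1)$. So the scalar function
$$g=\frac{\mathsf cB^{>}\mathsf c^\sharp}{\mathsf cB^{\le}\mathsf c^\sharp}$$
is analytic inside the annulus and has $L^2$ boundary values on the unit circle. Cauchy–Schwarz and (17) give
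$$\int_{\mathbb T}|g|^2\le(1+o(1))\kappa^2,\qquad|1+g|^2\le(1+o(1))\Phi\ \text{ on }I.$$

Fix $r_2\in(r_1,1)$. On the circles of radii $r_1$ and $r_2$, we have $|g|\le Cr_2^m=o(D)$. The circular mean of $g$ does not depend on the radius, so $\int_{\mathbb T}g=o(D)$.

The circular mean of $\log|1+g|$ is convex in the logarithm of the radius. It is $o(D)$ at $r_1$ and $r_2$, so it is at least $-o(D)$ on $(r_2,1)$. Convergence in $L^2$ and Fatou's lemma give $\int_{\mathbb T}\log|1+g|\ge-o(D)$. Thus
$$\int_{\mathbb T}|g|^2+o(D)\ge\int_{\mathbb T}\big(|1+g|^2-1-\log|1+g|^2\big)\ge(2-o(1))D.$$
The last step uses (2) and the fact that $x-1-\log x$ is nonnegative, and decreasing on $(0,1]$. This proves (18).

### C. Distant Correlation Costs Entropy

Let $\lambda=\sum_{j>m}B_j\xi_{n-j}$. It is $\mathcal F_{n-m-1}$-measurable, and
$$\mathbb E\|\lambda\|^2=\mathbb E\langle\lambda,X_n\rangle=\kappa^2.$$
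Since the $\xi_j$ are bounded martingale differences, Burkholder's inequality gives $\mathbb E\|\lambda\|^4\le C\kappa^4$.

Under $\Pi(s,\cdot)$, the vector $X_n$ is bounded and centered. Its log moment generating function at any point $x$ is therefore at most $\frac12x^T\Gamma(s)x+C\|x\|^3$. Apply the variational formula for relative entropy to (1), conditionally on the past:
$$\Lambda\ge\kappa^2-\tfrac12\mathbb E\,\lambda^T\Gamma(S_{n-1})\lambda-C\kappa^3.$$
By (16), Cauchy–Schwarz and the fourth-moment bound, the expectation on the right is $(1+o(1))\kappa^2$. Also $\kappa^2\le C\Lambda=o(1)$. Together with (18), this gives
$$\Lambda\ge(\tfrac12-o(1))\kappa^2\ge(1-o(1))D,$$
uniformly over masks. ∎

## VII. Conclusion

For every fixed $(d,k)$ constraint with $d<k$, a mask of depth at least 3 dB and small Gaussian price $D$ costs $(1+o(1))D$ nats per symbol. A designer who knows which narrow bands to reject can thus compute the leading-order loss of randomness from one integral. The bound is achieved while leaving the rest of the spectrum nearly unchanged in $L^1$.

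The threshold $D_0$ depends on the constraint, and we have not tried to optimize it. The construction does not supply an efficient or finite-state encoder. We have also not proved a restricted isometry property for the resulting demodulator, or treated masks that boost a band. These questions, and the exact price when $D$ is not small, are left open.
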